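\documentclass{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Sample Paths in Spaces of Finite Cotype]{Poincar\'e Inequalities, Quasi-Invariance, and Sample Paths in Banach Spaces of Finite Cotype}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We extend Driscoll's theorem to non-Gaussian processes.
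Let \(X\) be a separable reproducing kernel Banach space of finite cotype.
A centered process that satisfies the Poincar\'e inequality with respect to a kernel \(K\) has a modification in \(X\) if \(H(K)\) has a \(\gamma\)-radonifying embedding into \(X\).
If it has no such embedding, then a process that is quasi-invariant under \(H(K)\) has its paths in \(X\) with probability zero.
Each of these statements characterizes finite cotype.
The proofs rest on dimension-free estimates for conditional expectations of Gaussian vectors.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Let \(\xi\) be a centered Gaussian process on a set \(T\), with covariance function \(K\) and reproducing kernel Hilbert space \(H(K)\).
Driscoll \cite{driscoll1973} determined when the paths of \(\xi\) lie in a second reproducing kernel Hilbert space: that space must contain \(H(K)\), and the embedding must be Hilbert--Schmidt.
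Luki\'c and Beder \cite{lukic2001} removed his continuity assumptions, and Steinwart \cite{steinwart2024} studied when such a space exists.
Karvonen and S{\o}rensen \cite{karvonen2026} then treated an arbitrary separable reproducing kernel Banach space \(X\subseteq\R^T\), where the criterion becomes
\begin{equation} \label{eq:criterion}
H(K)\subseteq X \quad\text{and the embedding } \iota:H(K)\to X \text{ is \(\gamma\)-radonifying}.
\end{equation}
If \eqref{eq:criterion} holds, \(\xi\) has a modification in \(X\).
If it fails, almost no path of \(\xi\) belongs to \(X\).
These are the ``one'' and the ``zero'' part of Driscoll's theorem.

In Hilbert spaces neither part needs a Gaussian law.
The one part holds for all centered second-order processes \cite{lukic2001}.
The zero part reflects the classical fact that a measure on a Hilbert space can be quasi-invariant under a Hilbert subspace only if the embedding is Hilbert--Schmidt \cite{umemura1965,xia1972}.
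In a Banach space, however, \eqref{eq:criterion} is by its nature a statement about a Gaussian series, and it is not clear that it says anything about other processes.

In this paper we show that each part follows from a single property of the Gaussian law, and we identify the spaces in which this is so.
A square-integrable process \(\xi\) satisfies the \emph{Poincar\'e inequality with respect to \(K\)} if
\begin{equation} \label{eq:poincare}
\Var f(\xi_{t_1},\dots,\xi_{t_n})
\leq \sum_{i,j=1}^n K(t_i,t_j)\,\E\big[(\partial_i f\,\partial_j f)(\xi_{t_1},\dots,\xi_{t_n})\big]
\end{equation}
for all \(t_1,\dots,t_n\in T\) and all \(f\in C^1(\R^n)\) with bounded gradient.
A process \(\xi\) is \emph{quasi-invariant under \(H(K)\)} if \(\xi\) and \(\xi+h\) have equivalent laws for every \(h\in H(K)\).
A Gaussian process has both properties with respect to its covariance.
In general, \(K\) may be any \emph{kernel}, that is, any symmetric positive-definite function on \(T\times T\).
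The following theorem combines Theorems~\ref{thm:one}, \ref{thm:zero} and~\ref{thm:converse}.

\begin{theorem} \label{thm:main}
For a separable reproducing kernel Banach space \(X\subseteq\R^T\), the following are equivalent:
\begin{enumerate}
\item \(X\) has finite cotype.
\item Whenever a kernel \(K\) satisfies \eqref{eq:criterion} and a centered process \(\xi\) satisfies the Poincar\'e inequality with respect to \(K\), there is a random element \(\eta\) in \(X\) such that \(\xi_t=\eta_t\) almost surely for each \(t\in T\).
\item Whenever a kernel \(K\) fails \eqref{eq:criterion} and a process \(\xi\) on a complete probability space is quasi-invariant under \(H(K)\), we have \(\PP(\xi\in X)=0\).
\end{enumerate}
\end{theorem}

No independence, symmetry or log-concavity is assumed, and (3) requires no moments.
Finite cotype only excludes spaces that contain the spaces \(\ell_\infty^n\) uniformly.
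Statement (3) also shows that, in a separable space of finite cotype, a Hilbert subspace admits a quasi-invariant probability measure only if it admits a Gaussian one (Corollary~\ref{cor:wiener}).
Statement (2) comes from the following inequality, proved as Theorem~\ref{thm:upper}.

\begin{theorem} \label{thm:main:inequality}
Let \(Z\) be a centered square-integrable random vector in \(\R^n\) such that \(\Var f(Z)\leq\E|\nabla f(Z)|^2\) for all \(f\in C^1(\R^n)\) with bounded gradient.
Let \(g_1,\dots,g_n\) be independent standard Gaussian variables.
If a Banach space \(X\) has cotype \(q\) with constant \(C\), then
\begin{equation*}
\E\Big\|\sum_{k=1}^n Z_kx_k\Big\|
\leq 5\sqrt{\lceil q\log_2(2C)\rceil}\;\E\Big\|\sum_{k=1}^n g_kx_k\Big\|,
\qquad \forall x_1,\dots,x_n\in X.
\end{equation*}
\end{theorem}

The square root is optimal (Remark~\ref{rem:sharp}).

Both parts of Theorem~\ref{thm:main} reduce to one question.
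Let \(G\) be a standard Gaussian vector, and let \(U\) be its conditional expectation given arbitrary information.
If \(U\) has small covariance, is \(\E\|U\|\) small compared with \(\E\|G\|\)?
We prove that it is in spaces of finite cotype.
The reason is that adding \(U/2\) to an independent Gaussian vector gives the same Gaussian law again, up to an error of small norm.
Many independent copies of \(U\) can therefore be added at a bounded cost, and cotype forces each of them to be small.

Several comparison theorems precede ours.
Maurey and Pisier \cite{maurey1976} treated independent coefficients in spaces of finite cotype.
Talagrand \cite{talagrand1987} proved an upper bound in every norm for subgaussian vectors, which van Handel \cite{vanhandel2025} strengthened to the convex order.
A Poincar\'e inequality gives only exponential tails, and these alone do not suffice (Remark~\ref{rem:tails}).
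For log-concave vectors, work of Eldan and Lehec \cite{eldan2014}, Bizeul and Klartag \cite{bizeul2025} and Letwin \cite{letwin2026} gives a two-sided comparison in every norm with a loss of \(\sqrt{\log n}\); see \cite[Theorem~1.2]{bizeul2026}.
Pathak and Zhivotovskiy \cite{pathak2026} obtained a lower bound in every norm when the relative entropy of all translates grows at most quadratically.
For quasi-invariant measures on Banach spaces, the classical method shows that \(\iota^*\) is absolutely summing \cite{linde1977,takahashi1975,xia1972}.
This yields \eqref{eq:criterion} under further assumptions, for instance in spaces of type~2 and in lattices of finite cotype \cite{casazza1997}.
Our proofs use a splitting lemma from the solution of Talagrand's convexity problem by Hua, Song and Tudose \cite{hua2026}.
As they do, we combine it with Caffarelli's contraction theorem.

\section{Preliminaries}
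\label{sec:preliminaries}

This section collects the standard facts that we need.
All spaces are real.
We write \(|\cdot|\) for the Euclidean norm, \(\gamma_n\) for the standard Gaussian measure on \(\R^n\), and \((g_k)\) for independent standard Gaussian variables.
Symmetric matrices are compared in the positive semidefinite order.
The total variation distance is \(\dTV(\lambda,\lambda')=\sup_B|\lambda(B)-\lambda'(B)|\), and for random elements it refers to their laws.

A Banach space \(X\subseteq\R^T\) is a \emph{reproducing kernel Banach space} if the evaluations \(\delta_t\) are continuous on it.
A set \(S\subseteq T\) is \emph{determining} if restriction to \(S\) is injective on \(X\).
Laws of processes are taken on the cylindrical \(\sigma\)-algebra of \(\R^T\).
For separable \(X\) we use the following facts from \cite[Sections~4 and~5]{karvonen2026}.
The evaluations generate the Borel \(\sigma\)-algebra of \(X\).
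There is a countable determining set, and restriction to any such set \(S\) maps Borel subsets of \(X\) to Borel subsets of \(\R^S\).
If \(H(K)\subseteq X\), then the embedding is continuous and \(H(K)\) is separable.

Let \(H\) be a separable Hilbert space with orthonormal basis \((h_k)\), continuously embedded into a Banach space \(X\).
The embedding is \emph{\(\gamma\)-radonifying} if \(\sum_kg_kh_k\) converges in \(L^1(\Omega;X)\).
This does not depend on the basis.
If \(X\) contains no copy of \(c_0\), it suffices that the partial sums are bounded in \(L^1(\Omega;X)\), by the theorem of Hoffmann-J{\o}rgensen and Kwapie\'n; see \cite{neerven2010}.

\begin{definition}
Let \((\sigma_i)\) be independent uniform signs.
A Banach space \(X\) has \emph{cotype \(q\in[2,\infty)\) with constant \(C\geq1\)} if
\(
(\sum_i\|x_i\|^q)^{1/q}\leq C\,\E\|\sum_i\sigma_ix_i\|
\)
for all finite families \((x_i)\) in \(X\).
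It has \emph{finite cotype} if this holds for some \(q\) and \(C\).
\end{definition}

A space of finite cotype contains no copy of \(c_0\).
If \(X\) does not have finite cotype, then by \cite{maurey1976} it contains, for every \(n\), vectors \(x_1,\dots,x_n\) such that
\begin{equation} \label{eq:cubes}
\max_i|c_i|\leq\Big\|\sum_{i=1}^nc_ix_i\Big\|\leq2\max_i|c_i|,\qquad\forall c\in\R^n.
\end{equation}
Our estimates use cotype only through the inequality
\begin{equation} \label{eq:growth}
\E\Big\|\sum_{i=1}^{2^r}\sigma_ix_i\Big\|\geq\frac{2}{2^r}\sum_{i=1}^{2^r}\|x_i\|,
\qquad\forall x_1,\dots,x_{2^r},
\end{equation}
where \(r\geq2\) is an integer.
By H\"older's inequality, cotype \(q\) with constant \(C\) gives \eqref{eq:growth} with \(r=\lceil q\log_2(2C)\rceil\).

\begin{lemma} \label{lem:growth}
Suppose that a seminorm satisfies \eqref{eq:growth}.
Let \(M=2^{rk}\) for an integer \(k\geq0\), and let \(V_1,\dots,V_M\) be copies of an integrable random vector \(V\).
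Then there are deterministic signs \(s_i\) such that \(\E\|\sum_is_iV_i\|\geq2^k\,\E\|V\|\).
\end{lemma}
\begin{proof}
Divide \(M\) vectors into \(2^r\) equal groups, and apply \eqref{eq:growth} to the signed sums of the groups.
Induction on \(k\) gives \(\E\|\sum_i\sigma_ix_i\|\geq2^kM^{-1}\sum_i\|x_i\|\).
Substitute \(x_i=V_i\), take expectations, and choose the best signs.
\end{proof}

\begin{definition}
The \emph{maximal correlation} \(\rho(\alpha,\beta)\) of two random elements is the least \(\rho\geq0\) such that \(\Var\E[f(\beta)\mid\alpha]\leq\rho^2\Var f(\beta)\) whenever \(f(\beta)\) is square-integrable.
\end{definition}

It is symmetric in \(\alpha\) and \(\beta\), and it has the following properties.
The third is due to Witsenhausen \cite{witsenhausen1975}.
\begin{enumerate}
\item[(M1)] It does not increase if \(\beta\) is replaced by a function of \(\beta\) and of a variable independent of \((\alpha,\beta)\).
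\item[(M2)] If \(\alpha,\beta,\chi\) form a Markov chain, then \(\rho(\alpha,\chi)\leq\rho(\alpha,\beta)\rho(\beta,\chi)\).
\item[(M3)] For finitely many independent pairs, \(\rho((\alpha_i)_i,(\beta_i)_i)=\max_i\rho(\alpha_i,\beta_i)\).
\end{enumerate}

Finally, we call a probability measure \(\nu\) on \(\R^n\) \emph{strongly log-concave} if \(d\nu=e^{-W}d\gamma_n\) for a convex function \(W:\R^n\to\R\).

\begin{theorem}[Caffarelli {\cite[Theorem~11]{caffarelli2000}}] \label{thm:caffarelli}
Every strongly log-concave measure on \(\R^n\) is the image of \(\gamma_n\) under a \(1\)-Lipschitz map \(\nabla\varphi\), where \(\varphi\) is convex.
\end{theorem}

\section{Conditional Expectations of Gaussian Vectors}
\label{sec:conditional}

Throughout this section, \(\|\cdot\|\) is a seminorm on \(\R^n\) that satisfies \eqref{eq:growth}, and
\begin{equation*}
\ell=\int_{\R^n}\|x\|\,\gamma_n(dx).
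\end{equation*}
Probability spaces are enlarged when independent variables are needed.
We begin with a form of \cite[Proposition~3.3]{hua2026} and include its short variational proof.

\begin{lemma}[Splitting] \label{lem:splitting}
Let \(Y\) have a strongly log-concave law \(\nu\) with mean \(b\).
Let \(z\) take the values \(1,\dots,p\) with probabilities \(w_i>0\), and put \(y_i=\E[Y\mid z=i]\).
Then \(\nu=\sum_iw_i\nu_i\), where \(\nu_i\) is strongly log-concave with mean \((b+y_i)/2\).
\end{lemma}
\begin{proof}
The functions \(q_i(x)=(w_i+\PP(z=i\mid Y=x))/2\) sum to one and satisfy
\begin{equation} \label{eq:moments}
\int q_i\,d\nu=w_i,\qquad \int x\,q_i(x)\,\nu(dx)=w_i\,\frac{b+y_i}{2}.
\end{equation}
For a tuple \(a=(a_1,\dots,a_p)\) of affine functions on \(\R^n\), set
\begin{equation*}
Q(a)=\int\Big(\log\sum_je^{a_j}-\sum_iq_ia_i\Big)d\nu.
\end{equation*}
Adding the same affine function to all \(a_i\) does not change \(Q\).
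If \(a_1=0\), then \(q_i\geq w_i/2\) gives
\(
Q(a)\geq\frac12\min_iw_i\int\max_j|a_j|\,d\nu.
\)
The last integral is a norm on the finite-dimensional space of tuples, so \(Q\) has a global minimizer.
At the minimizer all derivatives vanish.
This says that the functions \(f_i=e^{a_i}/\sum_je^{a_j}\) satisfy \eqref{eq:moments} in place of \(q_i\).
Each \(f_i\) is positive and log-concave, so we may take \(d\nu_i=w_i^{-1}f_i\,d\nu\).
\end{proof}

Given a standard Gaussian vector \(G\), take a copy \(\widetilde G\) and a uniform angle \(\vartheta\in[0,\pi/2]\), independent of each other and of all other variables.
Put
\begin{equation} \label{eq:rotation}
G^\sharp=G\sin\vartheta+\widetilde G\cos\vartheta,\qquad
G^\flat=G\cos\vartheta-\widetilde G\sin\vartheta.
\end{equation}
Then \(G^\sharp\) and \(G^\flat\) are independent standard Gaussian vectors.
This is the rotation of Maurey and Pisier \cite{pisier1986}.

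\begin{lemma} \label{lem:defect}
Let \(\nu\) be strongly log-concave with mean \(b\), and let \(G\) have law \(\gamma_n\).
Then \(\Cov\nu\leq I\), and there is a Lipschitz map \(D:\R^n\to\R^n\) such that:
\begin{enumerate}
\item \(b+G-D(G)\) has law \(\nu\).
\item The Jacobian is symmetric with \(0\leq\nabla D\leq I\), and \(\E\nabla D(G)\leq I-\Cov\nu\).
\item \(D(G)=\frac\pi2\,\E_{\widetilde G,\vartheta}[\nabla D(G^\sharp)G^\flat]\) almost surely.
\end{enumerate}
\end{lemma}
\begin{proof}
Take \(\varphi\) from Theorem~\ref{thm:caffarelli} and set \(D(x)=b+x-\nabla\varphi(x)\).
Then (1) holds and \(\E D(G)=0\).
Almost everywhere \(\nabla D=I-\nabla^2\varphi\) with \(0\leq\nabla^2\varphi\leq I\).
We put \(\nabla D=0\) on the exceptional set.
The Gaussian Poincar\'e inequality gives
\begin{equation*}
\Cov\nu\leq\E(\nabla^2\varphi(G))^2\leq\E\nabla^2\varphi(G)\leq I,
\end{equation*}
which proves (2).
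Since \(G^\flat\) is the derivative of \(G^\sharp\) in the angle, we have \(D(G)-D(\widetilde G)=\frac\pi2\E_\vartheta[\nabla D(G^\sharp)G^\flat]\) almost surely.
Integration over \(\widetilde G\) gives (3).
\end{proof}

We will apply this lemma to random measures whose covariance is close to \(I\) on average.
The matrices \(\nabla D\) are then bounded and have small mean.
The next lemma controls sums of such matrices.
It contains no dimensional factor because the expectation is taken before the norm.
The estimate of products in its proof is in the spirit of \cite{buchholz2001}.

\begin{lemma} \label{lem:binomial}
Let \(P_1,\dots,P_M\) be independent random symmetric matrices with \(0\leq P_i\leq I\) and \(\E P_i\leq\delta I\), where \(\delta\leq1\).
Then \(S=\sum_iP_i\) satisfies
\begin{equation*}
\E e^{\theta S}\leq\big(1+\delta(e^\theta-1)\big)^MI,\qquad\forall\theta\geq0.
\end{equation*}
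\end{lemma}
\begin{proof}
We claim that \(\E[P_{i_p}\cdots P_{i_1}]\) has operator norm at most \(\delta^d\), where \(d\) is the number of distinct indices among \(i_1,\dots,i_p\).
Fix a unit vector \(v_0\), and let \(\E_i\) denote integration over \(P_i\).
With \(i=i_s\), define \(v_s=P_iv_{s-1}\) if \(i\) occurs again after position \(s\), and \(v_s=\E_i[P_iv_{s-1}]\) otherwise.
By independence, \(v_p=\E[P_{i_p}\cdots P_{i_1}]v_0\).

No step increases the \(L^2\)-norm of \(v_s\).
If \(i\) occurs only once, its step applies \(\E P_i\) and gains a factor \(\delta\).
Suppose that \(i\) occurs more than once.
At its first occurrence \(v_{s-1}\) is independent of \(P_i\), so \(\E P_i^2\leq\delta I\) gains a factor \(\sqrt\delta\).
At its last occurrence, every unit vector \(u\) satisfies
\begin{equation*}
\langle u,v_s\rangle=\E_i\langle P_iu,v_{s-1}\rangle\leq\sqrt\delta\,(\E_i|v_{s-1}|^2)^{1/2},
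\end{equation*}
which gains another factor \(\sqrt\delta\).
This proves the claim.

Summing over all products gives \(\E S^p\leq(\E\beta^p)I\), where \(\beta\) is binomial with parameters \(M\) and \(\delta\).
Now sum the exponential series.
\end{proof}

The sharp constant in Theorem~\ref{thm:main:inequality} requires an estimate for martingales built from Gaussian mixtures.
The following class is closed under the operations that we need.

\begin{definition} \label{def:system}
Fix an integer \(m\geq1\) and \(\varepsilon\in(0,1]\).
Consider a family \((z_j,\Phi_j,G_j)_{j=1}^m\) in which \(z_j\) takes finitely many values, \(\Phi_j\) is a random \(n\times d\) matrix with \(\Phi_j\Phi_j^\top\leq I\), and \(G_j\) has law \(\gamma_d\).
Here \(d\) is arbitrary.
Put \(\F_j=\sigma(z_1,\dots,z_j)\), with \(\F_0\) trivial.
The family is an \emph{\((m,\varepsilon)\)-system} if for every \(j\):
\begin{enumerate}
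\item[(S1)] \(G_j\) is independent of \((z_1,\dots,z_{j-1},\Phi_j)\).
\item[(S2)] \(\rho(z_j,(\Phi_j,G_j))^2\leq\varepsilon\) conditionally on each non-null atom of \(\F_{j-1}\).
\end{enumerate}
Its \emph{output} is \(V=\sum_{j=1}^m\E[\Phi_jG_j\mid\F_j]\).
We write \(\N(\delta)\) for the supremum of \(\E\|V\|\) over all \((m,\varepsilon)\)-systems with \(\E\Phi_j\Phi_j^\top\leq\delta I\) for every \(j\).
\end{definition}

The function \(\N\) is nondecreasing.
Since \(\E|\Phi_jG_j|^2\leq n\delta\), we have
\begin{equation} \label{eq:apriori}
\N(\delta)\leq c\sqrt\delta,
\end{equation}
with a finite constant \(c\) that depends on \(m\), \(n\) and the seminorm.
We remove this dependence by an absorption argument, as is done for scalar multipliers in \cite{maurey1976}.

\begin{proposition} \label{prop:sparse}
For all \(m\), \(\varepsilon\) and integers \(k\geq0\), we have \(\N(4^{-rk})\leq4\cdot2^{-k}\N(1)\).
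\end{proposition}
\begin{proof}
Write \(u_k=\N(4^{-rk})\).
Let \(k\geq1\) and \(M=2^{rk}\).
Take a system with output \(V\) and \(\E\Phi_j\Phi_j^\top\leq M^{-2}I\).
Form \(M\) independent copies, indexed by a superscript \(i\), and choose signs \(s_i\) for their outputs \(V^i\) by Lemma~\ref{lem:growth}.
Set
\begin{equation*}
\bar z_j=(z_j^i)_{i\leq M},\qquad
\Psi_j=\begin{pmatrix}s_1\Phi_j^1&\cdots&s_M\Phi_j^M\end{pmatrix},\qquad
\bar G_j=(G_j^i)_{i\leq M}.
\end{equation*}
By independence and (M3), this family satisfies (S1) and (S2), and
\begin{equation*}
\sum_is_iV^i=\sum_j\E[\Psi_j\bar G_j\mid\bar z_1,\dots,\bar z_j].
\end{equation*}

The matrix \(S_j=\Psi_j\Psi_j^\top\) need not be bounded by \(I\), so we decompose it spectrally.
Let \(\Pi_{j,0}\) be its spectral projection for \([0,3]\), and let \(\Pi_{j,l}\) be that for \((2l+1,2l+3]\), \(l\geq1\).
Lemma~\ref{lem:binomial} with \(e^\theta=M\) gives \(\E M^{S_j}\leq eI\leq MI\).
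Therefore
\begin{equation*}
\E\Pi_{j,l}\leq M^{-2l-1}\E M^{S_j}\leq M^{-2l}I=4^{-rkl}I,\qquad l\geq1.
\end{equation*}
The matrices \(\Phi_{j,l}=(2l+3)^{-1/2}\Pi_{j,l}\Psi_j\) are functions of \(\Psi_j\), and \(\Phi_{j,l}\Phi_{j,l}^\top\leq\Pi_{j,l}\).
Thus \((\bar z_j,\Phi_{j,l},\bar G_j)_j\) is an \((m,\varepsilon)\)-system for each \(l\).
As \(\Psi_j=\sum_l\sqrt{2l+3}\,\Phi_{j,l}\), the triangle inequality and a supremum over \(V\) give
\begin{equation*}
2^ku_k\leq\sqrt3\,u_0+\sum_{l\geq1}\sqrt{2l+3}\,u_{kl}.
\end{equation*}

By \eqref{eq:apriori}, the number \(A=\sup_{k\geq0}2^ku_k\) is finite.
For \(k\geq3\) the last sum is at most \(A\sum_{l\geq1}\sqrt{2l+3}\,8^{-l}\leq A/2\).
For \(k\leq2\) we have \(2^ku_k\leq4u_0\).
Hence \(A\leq\max\{4u_0,\sqrt3u_0+A/2\}\), and so \(A\leq4u_0\).
\end{proof}

\begin{corollary} \label{cor:mixture}
Let \(\Phi\) be a random matrix with \(n\) rows, independent of a standard Gaussian vector \(G\).
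If \(\Phi\Phi^\top\leq I\) and \(\E\Phi\Phi^\top\leq4^{-rk}I\), then \(\E\|\Phi G\|\leq4\cdot2^{-k}\ell\).
\end{corollary}
\begin{proof}
Take \(m=1\) and \(\varepsilon=1\), so that (S2) is void.
For any system, and an independent \(\widehat G\) with law \(\gamma_n\), the vector \(\Phi_1G_1+(I-\Phi_1\Phi_1^\top)^{1/2}\widehat G\) has law \(\gamma_n\).
Jensen's inequality gives \(\N(1)\leq\ell\).
Now apply Proposition~\ref{prop:sparse} to \((z,\Phi,G)\), and let \(z\) run through increasing finite partitions that generate \(\sigma(\Phi G)\).
\end{proof}

We can now answer the question raised in Section~\ref{sec:introduction}.

\begin{theorem} \label{thm:covariance}
Let \(G\) have law \(\gamma_n\), let \(\alpha\) be any random element on the same probability space, and put \(U=\E[G\mid\alpha]\).
If \(\Cov U\leq\delta I\) with \(0<\delta\leq1\), then
\begin{equation*}
\E\|U\|\leq36\,\delta^{1/(2r^2)}\,\ell.
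\end{equation*}
\end{theorem}
\begin{proof}
By martingale convergence, \(U\) is an \(L^1\)-limit of vectors \(\E[G\mid z]\), where \(z\) is a finitely valued function of \(U\).
These vectors have smaller covariance, so we may assume that \(\alpha=z\) takes finitely many values.
Let \(k\geq0\) be the largest integer with \(\delta\leq4^{-r^2k}\), and put \(M=2^{rk}\).

Lemma~\ref{lem:splitting} gives \(\gamma_n=\sum_iw_i\nu_i\), where the mean of \(\nu_z\) is \(U/2\).
Hence
\begin{equation*}
I-\E\Cov\nu_z=\tfrac14\Cov U\leq\delta I.
\end{equation*}
Let \(D_i\) be the map that Lemma~\ref{lem:defect} associates with \(\nu_i\).
Let \(\Gamma\) have law \(\gamma_n\) and be independent of \(z\).
Then
\begin{equation} \label{eq:absorb}
U/2+\Gamma-D_z(\Gamma)\quad\text{has law }\gamma_n.
\end{equation}
The matrix \(\Phi=\nabla D_z(\Gamma^\sharp)\) is independent of \(\Gamma^\flat\), and \(\E\Phi^2\leq\E\Phi\leq\delta I\).
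Lemma~\ref{lem:defect}(3) and Corollary~\ref{cor:mixture}, with \(rk\) in place of \(k\), give
\begin{equation*}
\E\|D_z(\Gamma)\|\leq\frac\pi2\,\E\|\Phi\Gamma^\flat\|\leq\frac{8\ell}{M}.
\end{equation*}
By \eqref{eq:absorb} and the symmetry of \(\Gamma\), it follows that
\begin{equation*}
\E\|x\pm U/2+\Gamma\|\leq\E\|x+\Gamma\|+\frac{8\ell}{M},\qquad\forall x\in\R^n.
\end{equation*}

Take independent copies \(U_1,\dots,U_M\) of \(U\), independent of \(\Gamma\), with signs \(s_i\) from Lemma~\ref{lem:growth}.
The last inequality removes these copies one at a time, conditionally on the others.
We obtain
\begin{equation*}
2^{k-1}\E\|U\|\leq\E\Big\|\frac12\sum_{i=1}^Ms_iU_i\Big\|
\leq\E\Big\|\frac12\sum_{i=1}^Ms_iU_i+\Gamma\Big\|\leq9\ell.
\end{equation*}
The choice of \(k\) gives \(2^{-k}\leq2\delta^{1/(2r^2)}\), which completes the proof.
\end{proof}

\begin{remark}
By \cite[Corollary~1.2]{vanhandel2025} and Strassen's theorem, every centered \(1\)-subgaussian vector has the law of a universal multiple of some \(\E[G\mid\alpha]\).
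Theorem~\ref{thm:covariance} therefore improves Talagrand's comparison theorem by a power of the covariance when the cotype is finite.
We do not know whether the exponent can be taken of order \(1/r\).
\end{remark}

An exponent of that order is available when the maximal correlation is small.
To obtain it, we store most of each martingale increment in the mean of a strongly log-concave measure.
The remainders form a new system to which Proposition~\ref{prop:sparse} applies.

\begin{proposition} \label{prop:storage}
If \(m\varepsilon\leq2^{-8r}\), then \(\N(1)\leq4\ell\).
\end{proposition}
\begin{proof}
Take an \((m,\varepsilon)\)-system with output \(V\).
With new independent vectors \(\widehat G_j\) of law \(\gamma_n\), put
\begin{equation*}
\Gamma_j=\Phi_jG_j+(I-\Phi_j\Phi_j^\top)^{1/2}\widehat G_j.
\end{equation*}
By (S1), \(\Gamma_j\) has law \(\gamma_n\) and is independent of \(\F_{j-1}\).
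Moreover, \(V=\sum_j\E[\Gamma_j\mid\F_j]\).

We construct \(\F_j\)-measurable strongly log-concave measures \(\nu_j\), with means \(b_j\), starting from \(\nu_0=\gamma_n\).
Given \(\nu_{j-1}\), let \(D_j\) be its map from Lemma~\ref{lem:defect}.
On each non-null atom of \(\F_{j-1}\), the vector \(b_{j-1}+\Gamma_j-D_j(\Gamma_j)\) has law \(\nu_{j-1}\).
Apply Lemma~\ref{lem:splitting} on that atom to this vector and \(z_j\), and let \(\nu_j\) be the component indexed by \(z_j\).
Then
\begin{equation} \label{eq:update}
\E[\nu_j\mid\F_{j-1}]=\nu_{j-1},\qquad
b_j-b_{j-1}=\tfrac12\E[\Gamma_j-D_j(\Gamma_j)\mid\F_j].
\end{equation}
In particular, \((b_j)\) is a martingale.
By (S2) and (M1), its increments have conditional covariance at most \(\frac\varepsilon4\Cov\nu_{j-1}\leq\varepsilon I\).
Since \(\E\nu_j=\gamma_n\), we conclude that
\begin{equation} \label{eq:capacity}
\E\|b_j\|\leq\ell,\qquad I-\E\Cov\nu_j=\Cov b_j\leq m\varepsilon I.
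\end{equation}

Apply \eqref{eq:rotation} to each \(\Gamma_j\), and put \(\Phi_j'=\nabla D_j(\Gamma_j^\sharp)\).
Given \(\F_{j-1}\), the vectors \(\Gamma_j^\sharp\) and \(\Gamma_j^\flat\) are independent with law \(\gamma_n\).
Hence the family \((z_j,\Phi_j',\Gamma_j^\flat)_j\) satisfies (S1).
On an atom of \(\F_{j-1}\), the pair \((\Phi_j',\Gamma_j^\flat)\) is a function of \((\Phi_j,G_j)\) and of new independent variables, so (S2) holds by (M1).
Lemma~\ref{lem:defect}(2) and \eqref{eq:capacity} give \(0\leq\Phi_j'\leq I\) and \(\E(\Phi_j')^2\leq m\varepsilon I\leq4^{-4r}I\).

Let \(V'\) be the output of this system.
By \eqref{eq:update} and Lemma~\ref{lem:defect}(3),
\begin{equation*}
V=2b_m+\sum_{j=1}^m\E[D_j(\Gamma_j)\mid\F_j]=2b_m+\frac\pi2V'.
\end{equation*}
Proposition~\ref{prop:sparse} with \(k=4\) now gives \(\N(1)\leq2\ell+\frac\pi8\N(1)\).
As \(\N(1)\) is finite, the claim follows.
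\end{proof}

\begin{theorem} \label{thm:correlation}
Let \(G\) have law \(\gamma_n\), and suppose that \(\rho(\alpha,G)^2\leq2^{-r(k+8)}\) for an integer \(k\geq0\).
Then
\begin{equation*}
\E\big\|\E[G\mid\alpha]\big\|\leq4\cdot2^{-k}\ell.
\end{equation*}
\end{theorem}
\begin{proof}
As before, and by (M1), we may assume that \(\alpha=z\) takes finitely many values.
Let \(m=2^{rk}\) and \(\varepsilon=2^{-r(k+8)}\).
Take independent copies \((z_j,G_j)_{j\leq m}\) of \((z,G)\).
For any signs \(s_j\), the family \((z_j,s_jI,G_j)_j\) is an \((m,\varepsilon)\)-system with output \(\sum_js_j\E[G_j\mid z_j]\).
Apply Proposition~\ref{prop:storage} and Lemma~\ref{lem:growth}.
\end{proof}

\section{Comparison Inequalities}
\label{sec:comparison}

Throughout this section, \(X\) is a separable Banach space of finite cotype, and \(r\) is as in \eqref{eq:growth}.
We let \(A:\R^n\to X\) be linear and let \(G\) have law \(\gamma_n\).
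The results of Section~\ref{sec:conditional} apply to the seminorm \(\|A\,\cdot\|\), with \(\ell=\E\|AG\|\).

We first consider square-integrable random vectors \(Z\) in \(\R^n\) that satisfy
\begin{equation} \label{eq:poincare:vector}
\Var f(Z)\leq\E|\nabla f(Z)|^2
\end{equation}
for all \(f\in C^1(\R^n)\) with bounded gradient.
The only consequence of \eqref{eq:poincare:vector} that we use is the following known estimate; see \cite{klartag2024}.

\begin{lemma} \label{lem:noise}
If \(Z\) satisfies \eqref{eq:poincare:vector} and is independent of \(G\), then \(\rho(Z,Z+G)^2\leq1/2\).
\end{lemma}
\begin{proof}
Let \(f\) be bounded and measurable, and put \(F(x)=\E f(x+G)\).
The function \(F\) is smooth, with bounded gradient \(\nabla F(x)=\E[f(x+G)G]\).
Bessel's inequality gives \(|\nabla F(x)|^2\leq\Var f(x+G)\).
By \eqref{eq:poincare:vector},
\begin{equation*}
\Var F(Z)\leq\E\Var(f(Z+G)\mid Z)=\Var f(Z+G)-\Var F(Z).
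\end{equation*}
Bounded functions are dense in \(L^2\), so the lemma follows.
\end{proof}

We now write \(Z\) as a series of conditional expectations of Gaussian vectors.
The construction is a discrete form of the forward--backward decomposition of Lyons and Zheng \cite{lyons1988}.

\begin{theorem} \label{thm:upper}
If \(Z\) is centered and satisfies \eqref{eq:poincare:vector}, then
\(
\E\|AZ\|\leq5\sqrt r\,\E\|AG\|.
\)
\end{theorem}
\begin{proof}
Take \(G\) independent of \(Z\).
Let \(Z_0,Y_0,Z_1,Y_1,\dots\) be the Markov chain in which each pair \((Z_k,Y_k)\) and each pair \((Z_{k+1},Y_k)\) has the law of \((Z,Z+G)\).
Put
\begin{equation*}
G_k=Y_k-Z_k,\qquad G_k'=Y_k-Z_{k+1}.
\end{equation*}
The vectors \(G_k\) are independent standard Gaussian vectors, independent of \(Z_0\).
The law of \((Z_0,Y_0,\dots,Y_{p-1},Z_p)\) is invariant under reversal, since the reversed sequence is a Markov chain with the same laws of consecutive pairs.
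Hence the \(G_k'\) are also independent standard Gaussian vectors.

By Lemma~\ref{lem:noise} and (M2), we have \(\rho(Z_0,Z_p)^2\leq4^{-p}\).
In particular, \(\E[Z_p\mid Z_0]\to0\) in \(L^2\).
Conditioning the identity \(Z_0-Z_p=\sum_{k<p}(G_k'-G_k)\) on \(Z_0\) therefore gives, in \(L^2\),
\begin{equation*}
Z_0=\sqrt\tau\sum_{i=0}^\infty\E[B_i\mid Z_0],
\qquad\text{where }\tau=5r\text{ and } B_i=\frac1{\sqrt\tau}\sum_{k=i\tau}^{(i+1)\tau-1}G_k'.
\end{equation*}
Each \(B_i\) has law \(\gamma_n\).
The variables \(Z_0,Z_{i\tau},B_i\) form a Markov chain, so \(\rho(Z_0,B_i)^2\leq2^{-10ri}\).
We use Jensen's inequality for \(i=0\), and Theorem~\ref{thm:correlation} with \(k=10i-8\) for \(i\geq1\).
This gives
\begin{equation*}
\E\|AZ\|\leq\sqrt{5r}\,\Big(1+\sum_{i\geq1}2^{10-10i}\Big)\ell\leq5\sqrt r\,\ell.
\qedhere
\end{equation*}
\end{proof}

Theorem~\ref{thm:main:inequality} follows by applying this to the span of \(x_1,\dots,x_n\).

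\begin{remark} \label{rem:sharp}
Every \(n\)-dimensional space has cotype \(2\) with constant \(\sqrt{2n}\), so one may take \(r\leq4+\log_2n\).
A vector with independent coordinates of density \(e^{-2|x|}\) satisfies \eqref{eq:poincare:vector}; see \cite{bobkov1997}.
Its expected norm in \(\ell_\infty^n\) is of order \(\log n\), against \(\sqrt{\log n}\) for \(G\).
Thus the order \(\sqrt r\) cannot be improved.
\end{remark}

\begin{remark} \label{rem:tails}
Exponential tails of the marginals cannot replace \eqref{eq:poincare:vector}.
For independent standard Gaussian vectors \(G,G'\) in \(\R^n\), the matrix \(G(G')^\top\) has identity covariance and uniformly subexponential marginals.
In the Schatten class \(S_q\), \(2<q<\infty\), which has cotype \(q\), its expected norm is of order \(n\).
That of a standard Gaussian matrix is of order \(n^{1/2+1/q}\).
\end{remark}

The lower bound requires only that unit shifts are hard to detect.

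\begin{theorem} \label{thm:lower}
Let \(\delta=2^{-20r^2}\), and let \(\eta\) be an integrable random element in \(X\).
If \(\dTV(\eta+Au,\eta)\leq\delta\) whenever \(|u|\leq1\), then \(\E\|AG\|\leq4\,\E\|\eta\|\).
\end{theorem}
\begin{proof}
Take \(G\) independent of \(\eta\), and put \(Y=\eta+AG\) and \(U=\E[G\mid Y]\).
Then
\begin{equation} \label{eq:residual}
AG-AU=\E[\eta\mid Y]-\eta.
\end{equation}
To bound \(\Cov U\), fix a unit vector \(u\) and set
\begin{equation*}
g=\langle G,u\rangle,\qquad Y'=\eta+gAu,\qquad w=\E[g\mid Y'].
\end{equation*}
The vector \(G-gu\) is independent of \((\eta,g)\), and together with \(Y'\) it determines \(Y\).
Hence \(\langle U,u\rangle=\E[w\mid Y]\).

The triangle inequality gives \(\dTV(\eta+tAu,\eta)\leq\delta(1+|t|)\) for \(t\in\R\).
Write the sign of \(w\) as \(f(Y')\), where \(|f|\leq1\).
Since \(\E[gf(\eta)]=0\),
\begin{equation*}
\E|w|=\E\big[g\,(f(\eta+gAu)-f(\eta))\big]\leq2\delta\,\E\big[|g|(1+|g|)\big]\leq4\delta.
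\end{equation*}
Also \(\E w^4\leq\E g^4=3\).
H\"older's inequality gives \(\E w^2\leq(4\delta)^{2/3}3^{1/3}\leq4\delta^{2/3}\), and so \(\Cov U\leq4\delta^{2/3}I\).
As \(r\geq2\), we have \(4\delta^{2/3}\leq72^{-2r^2}\).
Theorem~\ref{thm:covariance} yields \(\E\|AU\|\leq\ell/2\).
By \eqref{eq:residual}, we conclude that \(\ell\leq\ell/2+2\,\E\|\eta\|\).
\end{proof}

For a Borel measure \(\lambda\) on \(X\), let \(\lambda_h\) be its translate by \(h\).
We call \(\lambda\) \emph{quasi-invariant under \(H\subseteq X\)} if \(\lambda_h\) is equivalent to \(\lambda\) for all \(h\in H\).
A standard category argument turns this qualitative property into the hypothesis of Theorem~\ref{thm:lower}.

\begin{proposition} \label{prop:quasi}
Let \(H\) be a separable Hilbert space continuously embedded into \(X\).
If some Borel probability measure \(\lambda\) on \(X\) is quasi-invariant under \(H\), then the embedding is \(\gamma\)-radonifying.
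\end{proposition}
\begin{proof}
Put \(\delta=2^{-20r^2}\) and \(d(h)=\dTV(\lambda_h,\lambda)\) for \(h\in H\).
The function \(d\) is even and subadditive.
It is also lower semicontinuous, being the supremum of \(\int f\,d\lambda_h-\int f\,d\lambda\) over continuous \(f:X\to[0,1]\).
The densities \(d\lambda_h/d\lambda\) lie in the separable space \(L^1(\lambda)\), and \(\dTV(\lambda_h,\lambda_{h'})=d(h-h')\).
Hence countably many translates of the closed set \(F=\{d\leq\delta/6\}\) cover \(H\).
By Baire's theorem \(F\) has an interior point, so \(F-F\) is a neighborhood of zero.
Thus there is \(s>0\) such that \(d(h)\leq\delta/3\) for \(\|h\|_H\leq s\).

Choose \(R\) with \(\lambda(\|x\|>R)\leq\delta/3\), and let \(\eta\) have the law \(\lambda\) conditioned on \(\{\|x\|\leq R\}\).
This law is within \(\delta/3\) of \(\lambda\), so \(\dTV(\eta+h,\eta)\leq\delta\) for \(\|h\|_H\leq s\).
Let \((h_k)\) be an orthonormal basis of \(H\).
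Theorem~\ref{thm:lower} with \(Au=s\sum_{k\leq n}u_kh_k\) gives
\begin{equation*}
\sup_n\E\Big\|\sum_{k\leq n}g_kh_k\Big\|\leq\frac{4R}{s}.
\end{equation*}
Since \(X\) contains no copy of \(c_0\), the embedding is \(\gamma\)-radonifying.
\end{proof}

\section{Driscoll's Theorem}
\label{sec:driscoll}

We now return to random processes and prove Theorem~\ref{thm:main}.
Here \(X\subseteq\R^T\) is a separable reproducing kernel Banach space, and \(K\) is a kernel on \(T\).
A \emph{modification of \(\xi\) in \(X\)} is a Borel random element \(\eta\) in \(X\) such that \(\eta_t=\xi_t\) almost surely for each \(t\).

\begin{theorem} \label{thm:one}
Suppose that \(X\) has finite cotype and that \eqref{eq:criterion} holds.
Then every centered process \(\xi\) that satisfies the Poincar\'e inequality with respect to \(K\) has a modification \(\eta\) in \(X\).
Moreover, \(\E\|\eta\|\leq5\sqrt r\,\E\|\Gamma\|\), where \(r\) is as in \eqref{eq:growth} and \(\Gamma\) is a centered Gaussian element of \(X\) with covariance function \(K\).
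\end{theorem}
\begin{proof}
For linear \(f\), inequality \eqref{eq:poincare} reads
\begin{equation*}
\E\Big(\sum_ic_i\xi_{t_i}\Big)^2\leq\Big\|\sum_ic_iK(\cdot,t_i)\Big\|_{H(K)}^2.
\end{equation*}
Hence \(K(\cdot,t)\mapsto\xi_t\) extends to a linear contraction \(J:H(K)\to L^2(\Omega)\).
As \(H(K)\) is separable, it has an orthonormal basis \((h_k)\) in the linear span of the functions \(K(\cdot,t)\).
Put \(\zeta_k=Jh_k\).
Each \(\zeta_k\) is a finite linear combination of values of \(\xi\).
By \eqref{eq:poincare}, the chain rule and orthonormality, every finite subfamily of \((\zeta_k)\) satisfies \eqref{eq:poincare:vector}.
Theorem~\ref{thm:upper} gives
\begin{equation*}
\E\Big\|\sum_{k=p}^n\zeta_kh_k\Big\|\leq5\sqrt r\;\E\Big\|\sum_{k=p}^ng_kh_k\Big\|,\qquad\forall p\leq n.
\end{equation*}
The Gaussian series converges in \(L^1(\Omega;X)\) to an element with the law of \(\Gamma\).
Therefore \(\eta=\sum_k\zeta_kh_k\) converges in \(L^1(\Omega;X)\) and satisfies the stated bound.
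Finally, \(K(\cdot,t)=\sum_kh_k(t)h_k\) in \(H(K)\).
Applying \(J\) gives \(\xi_t=\sum_kh_k(t)\zeta_k=\eta_t\) almost surely.
\end{proof}

\begin{remark}
By the solution of the Kannan--Lov\'asz--Simonovits conjecture presented in \cite{bizeul2026kls}, a process with log-concave finite-dimensional laws satisfies the Poincar\'e inequality with respect to a universal multiple of its covariance.
Centered processes of this kind are thus a special case of Theorem~\ref{thm:one}.
None of our proofs uses that result.
\end{remark}

For the zero part we handle measurability as in \cite{karvonen2026}, through countable determining sets.

\begin{theorem} \label{thm:zero}
Suppose that \(X\) has finite cotype and that \eqref{eq:criterion} fails.
Let \(\xi\) be a process on a complete probability space that is quasi-invariant under \(H(K)\).
Then \(\PP(\xi\in X)=0\).
\end{theorem}
\begin{proof}
Suppose that \(\{\xi\in X\}\) is not contained in a null set.
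We derive \eqref{eq:criterion}.
For a countable determining set \(S\), let \(X_S\) consist of the functions on \(T\) that agree on \(S\) with an element of \(X\).
Let \(p_S:X_S\to X\) assign that element.
By Section~\ref{sec:preliminaries}, \(X_S\) is a measurable linear subspace of \(\R^T\), and \(p_S\) is a measurable linear map that fixes \(X\).
Since \(X\subseteq X_S\), we have \(\PP(\xi\in X_S)>0\).

Let \(h\in H(K)\).
By quasi-invariance, \(\PP(\xi\in X_S+sh)>0\) for all \(s\in\R\).
If \(h\notin X_S\), these uncountably many events would be disjoint, which is impossible.
So \(h\in X_S\) for every countable determining set \(S\).
Fix one such set.
For \(t\in T\), the elements \(p_Sh\) and \(p_{S\cup\{t\}}h\) agree on \(S\) and hence coincide.
Thus \((p_Sh)(t)=h(t)\) for all \(t\), which proves \(H(K)\subseteq X\).

Let \(\lambda\) be the law of \(p_S\xi\) conditioned on \(\{\xi\in X_S\}\).
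For \(h\in H(K)\) and a Borel set \(B\subseteq X\),
\begin{equation*}
\lambda_h(B)=\frac{\PP(\xi+h\in p_S^{-1}(B))}{\PP(\xi\in X_S)}.
\end{equation*}
Therefore \(\lambda\) is quasi-invariant under \(H(K)\).
Proposition~\ref{prop:quasi} gives \eqref{eq:criterion}, a contradiction.
\end{proof}

It remains to show that each of the last two theorems needs finite cotype.

\begin{theorem} \label{thm:converse}
Suppose that \(X\) does not have finite cotype.
\begin{enumerate}
\item There are a kernel \(K\) satisfying \eqref{eq:criterion} and a centered process that satisfies the Poincar\'e inequality with respect to \(K\) but has no modification in \(X\).
\item There are a kernel \(K\) with \(H(K)\subseteq X\) that fails \eqref{eq:criterion} and a random element in \(X\) whose law is quasi-invariant under \(H(K)\).
\end{enumerate}
\end{theorem}
\begin{proof}
For \(k\geq1\) let \(n_k=2^{16^k}\), and choose vectors \((x_{k,i})_{i\leq n_k}\) as in \eqref{eq:cubes}.
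Then \(\sum_i|x_{k,i}(t)|\leq2\|\delta_t\|\).
For a summable positive sequence \((a_k)\), define
\begin{equation*}
K(s,t)=\sum_{k,i}a_k^2\,x_{k,i}(s)x_{k,i}(t).
\end{equation*}
The space \(H(K)\) consists of the sums \(\sum_ka_k\sum_ic_{k,i}x_{k,i}\) with \(c\in\ell_2\).
These converge in \(X\), so \(H(K)\subseteq X\).
Given independent copies \(\zeta_{k,i}\) of a symmetric square-integrable variable, put
\begin{equation*}
\beta_k=a_k\sum_{i\leq n_k}\zeta_{k,i}x_{k,i},\qquad \xi_t=\sum_k\beta_k(t).
\end{equation*}
The last series converges in \(L^2\).
If \(\sum_k\E\|\beta_k\|<\infty\), then \(\sum_k\beta_k\) converges in \(X\) almost surely and is a modification of \(\xi\).
Conversely, if \(\xi\) has a modification \(\eta\) in \(X\), then \(\eta-2\beta_k\) has the same law as \(\eta\).
In that case \(\PP(\|\beta_k\|>R)\leq2\,\PP(\|\eta\|>R)\) for all \(R\), so \((\beta_k)\) is bounded in probability.

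By \eqref{eq:cubes}, \(\|\beta_k\|\) is comparable to \(a_k\max_i|\zeta_{k,i}|\).
Suppose that the variables have a density proportional to \(e^{-c|x|^p}\).
Then the maximum is of order \((\log n_k)^{1/p}\), that is \(16^{k/p}\), both in mean and with probability tending to one.
For standard Gaussian variables, \(\xi\) has covariance \(K\), and by \cite[Theorem~5.6]{karvonen2026} it has a Gaussian modification in \(X\) exactly when \eqref{eq:criterion} holds.

(1) Take \(a_k=8^{-k}\).
Since \(\sum_ka_k4^k<\infty\), condition \eqref{eq:criterion} holds.
Now let the variables have density \(e^{-2|x|}\).
Every finite subfamily satisfies \eqref{eq:poincare:vector}.
By the chain rule the partial sums of \(\xi\) satisfy \eqref{eq:poincare}, and hence so does their limit.
But \(a_k16^k\to\infty\), so \(\xi\) has no modification in \(X\).

(2) Take \(a_k=3^{-k}\).
Since \(a_k4^k\to\infty\), condition \eqref{eq:criterion} fails.
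Let the variables have density proportional to \(e^{-x^4}\).
As \(\sum_ka_k2^k<\infty\), the series \(\eta=\sum_k\beta_k\) converges in \(X\) almost surely.
The density is positive and has finite Fisher information.
By Shepp's theorem \cite{shepp1965}, the law of \((\zeta_{k,i})\) is therefore quasi-invariant under \(\ell_2\).
It follows that the law of \(\eta\) is quasi-invariant under \(H(K)\).
\end{proof}

Every separable Banach space is a reproducing kernel Banach space on the unit ball of its dual.
Proposition~\ref{prop:quasi} and Theorem~\ref{thm:converse}(2) therefore identify the spaces in which the Cameron--Martin theorem has a converse.

\begin{corollary} \label{cor:wiener}
For a separable Banach space \(X\), the following are equivalent:
\begin{enumerate}
\item \(X\) has finite cotype.
\item Whenever a Borel probability measure on \(X\) is quasi-invariant under a continuously embedded separable Hilbert space \(H\), the space \(H\) is the Cameron--Martin space of a Gaussian measure on \(X\).
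\end{enumerate}
\end{corollary}

\end{document}
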